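# Maintaining a Flow Through a Strongly Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a fixed strongly connected graph with $n$ vertices whose real supplies and demands change over time, the total supply $\Delta$ always being equal to the total demand. It is shown that, after linear-time preprocessing, a flow that sends at most $\Delta$ through every edge and vertex can be maintained implicitly in $O(\log^2 n)$ time per change at two vertices. The flow on any edge can be read in $O(\log n)$ time. If $(1+\varepsilon)\Delta$ is allowed for a fixed $\varepsilon>0$, both operations take $O(\log n)$ time, which is optimal. For integer supplies and demands that change by one unit at a time, $O(\log n)$ time suffices with the exact bound $\Delta$, and the edges that carry flow always form a forest. The bounds are deterministic and worst-case, with unit-cost arithmetic. They rest on an analogue of tree contraction for arbitrary strongly connected graphs.

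**Key Words.** Dynamic algorithms, Network flow, Feasible-flow problem, Strongly connected graph, Tree contraction.

## 1. Introduction

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ vertices and $m$ edges. An *import function* is a function $b\colon V\to\mathbb R$ whose values sum to zero. The *supply* and the *demand* of $v$ are $b^+(v)=\max\{b(v),0\}$ and $b^-(v)=\max\{-b(v),0\}$, and $\Delta=\sum_v b^+(v)$ is the total supply. Write $\mathit{in}(v)$ and $\mathit{out}(v)$ for the sets of edges with head $v$ and with tail $v$. A *flow* for $b$ is a function $f\colon E\to\mathbb R_{\ge0}$ such that

$$b^+(v)+\sum_{e\in \mathit{in}(v)}f(e)=b^-(v)+\sum_{e\in \mathit{out}(v)}f(e)\qquad\text{for all }v\in V.$$

The common value of the two sides is the *load* of $v$, and the load of $f$ is the largest load of a vertex. No edge carries more than the load of $f$. A flow of load at most $\Delta$ always exists, and a directed cycle with a single source and a single sink shows that some edge may have to carry $\Delta$.

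The task of finding a flow with at most $\Delta$ on each edge arose in the maximum-flow algorithm of Goldberg and Rao [6]. They obtained the bound $2\Delta$ in linear time by collecting the supplies along an in-tree and distributing them along an out-tree. They also noted that a decomposition of Knuth [9] yields the bound $\Delta$ in almost linear time. Erlebach and Hagerup [1] reached $\Delta$ in linear time, and Haeupler and Tarjan [7] did so with a simpler algorithm.

We ask whether such a flow must be recomputed when the imports change. The graph is fixed, and a flow for the current imports is to be represented under two operations:

- *transfer*$(u,v,\delta)$ adds $\delta$ to $b(u)$ and subtracts $\delta$ from $b(v)$.
- *flow*$(e)$ returns the value of the represented flow on $e$.

The representation has to be implicit, since one transfer can force a change on $\Omega(n)$ edges. The flow of Goldberg and Rao consists of subtree sums, so the bound $2\Delta$ is easy to maintain in $O(\log n)$ time per operation. The algorithms of [1] and [7] save the factor of 2 by canceling supplies against demands, and one transfer may alter the cancellations throughout the graph. For the bound $\Delta$ we know of no earlier method with sublinear time per operation. We prove the following, counting arithmetic operations and comparisons at unit cost. All our algorithms are deterministic, and all upper bounds hold in the worst case.

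**THEOREM 1.** *Given a strongly connected graph, an initial import function, and $\varepsilon\ge0$, one can build in $O(m)$ time a data structure that maintains a flow of load at most $(1+\varepsilon)\Delta$, where $\Delta$ is the current total supply. It executes flow in $O(\log n)$ time and transfer, for arbitrary real $\delta$, in $O(\log^2n)$ time. If $\varepsilon>0$, the time for transfer is also $O((1+1/\varepsilon)\log n)$.*

On a directed cycle $v_0,\dots,v_{n-1},v_n=v_0$, every flow satisfies $f(v_j,v_{j+1})-f(v_0,v_1)=b(v_1)+\dots+b(v_j)$. The two operations therefore solve the dynamic prefix-sums problem. That problem needs $\Omega(\log n)$ time per operation in the cell-probe model when cells and updates have $\Theta(\log n)$ bits [11]. Thus Theorem 1 is optimal for fixed $\varepsilon>0$, while a factor of $\log n$ remains open for $\varepsilon=0$.

In a connected undirected graph one can route along a spanning tree. This gives a *forest flow*: the edges with nonzero flow contain no cycle even when directions are ignored. Forest flows are the basic solutions of the routing problem. Our second result provides them in directed graphs.

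**THEOREM 2.** *Every strongly connected graph has positive edge lengths $\ell$ with the following properties. For every import function $b$, exactly one flow $f_b$ minimizes $\sum_e\ell(e)f(e)$, and it is a forest flow of load at most $\Delta$. Moreover:*

*(a) If $b$ is integer-valued and all transfers have $\delta=1$, then $f_b$ can be maintained in $O(\log n)$ time per operation after $O(m)$ preprocessing time.*

*(b) For real $b$, the mapping $b\mapsto f_b$ is computed by a circuit of depth $O(\log n)$ with $O(m)$ wires, whose gates form differences and minima of two numbers and sums of arbitrarily many. The circuit can be built in $O(m)$ time.*

The lengths are supplied by the proof and cannot be prescribed. The algorithms never compute them.

One cannot obtain these results by passing to a strongly connected spanning subgraph of small treewidth. If every edge of a strongly connected graph is subdivided, no edge of the result can be spared. Instead we shrink the graph by three operations.

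From now on loops and parallel edges are allowed, and the *degree* of a vertex is its indegree plus its outdegree. A vertex is *linear* if it has indegree 1, outdegree 1, and no loop. A simple directed cycle is *small* if it has at least two vertices and their degrees sum to at most 128. A *step* is one of the following.

- A *deletion* removes a set of edges whose removal leaves the graph strongly connected.
- A *suppression* takes pairwise nonadjacent linear vertices and replaces each such vertex $v$, together with its edges $(u,v)$ and $(v,w)$, by a new edge $(u,w)$.
- A *contraction* takes vertex-disjoint small cycles and, for each of them, removes its edges and merges its vertices into one. All other edges are retained.

Every step preserves strong connectivity.

**THEOREM 3.** *For every strongly connected graph $G$, one can compute in $O(m)$ time a sequence $G=G_0,G_1,\dots,G_h$ of total size $O(m)$ such that $h=O(\log n)$, each graph arises from its predecessor by one step, and $G_h$ is a single vertex without edges.*

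Reductions of these kinds, applied one at a time, are classical. Cycle contraction underlies [9], and a minimal strongly connected graph with more than one vertex is known to have at least two linear vertices (see [3]). The content of Theorem 3 is that a constant fraction of the edges can always be eliminated at once. Its model is the tree contraction of Miller and Reif [10], and propagating changes through such a hierarchy is familiar from dynamic trees [2]. Han et al. [8] shrink undirected graphs in a similar spirit to find minimal 2-connected spanning subgraphs, and Gibbons et al. [5] use in-trees and out-trees to discard many edges of a directed graph together. We have not optimized the constants, which are large.

## 2. The Hierarchy

This section proves Theorem 3. Let $H=(W,F)$ be a strongly connected graph with at least two vertices, and fix a root in $W$. Cycles in this section are directed and may be loops.

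An edge $g$ is *redundant* if $H-g$ is strongly connected. It is a *switch* if its tail has outdegree at least 2 and its head has indegree at least 2. An *in-pocket* is a set $K\subseteq W$ such that $K$ does not contain the root, $H[K]$ is strongly connected and contains a cycle, and exactly one edge enters $K$. The head of that edge is the *entry* of $K$. An *out-pocket* is an in-pocket of the reversed graph.

**LEMMA 1.** *If a switch $g$ is not redundant, then $H-g$ has two distinct strongly connected components that contain cycles, and $g$ enters an in-pocket or leaves an out-pocket.*

PROOF. Let $Y$ and $X$ be the first and the last component of $H-g$ in a topological order. They are distinct. In $H$, the edge $g$ is the only edge entering $Y$ and the only edge leaving $X$. The head of $g$ has a second incoming edge, which must lie within $Y$, so $Y$ contains a cycle. Symmetrically, so does $X$. At least one of $X$ and $Y$ avoids the root. □

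**LEMMA 2.** *Any two in-pockets are disjoint or nested. If $K\subsetneq K'$ are in-pockets, the entry of $K'$ is not in $K$.*

PROOF. If $K'$ meets $K$ and is not contained in $K$, the strong connectivity of $H[K']$ forces the one edge entering $K$ to have its tail in $K'$. If this also held with $K$ and $K'$ exchanged, no edge would enter $K\cup K'$, although the root lies outside this set. This proves the first claim. For $K\subsetneq K'$, the same observation shows that the edge entering $K'$ does not enter $K$. □

The next lemma finds an opportunity for a step between nested pockets.

**LEMMA 3.** *If $K_0\subsetneq K_1\subsetneq K_2$ are in-pockets, then $A=K_2\setminus K_0$ contains a linear vertex, the head of a redundant edge, or all vertices of a cycle.*

PROOF. Assume that $H[A]$ is acyclic and that $A$ has no linear vertex. Let $y_1\in K_1\setminus K_0$ and $y_2\in K_2\setminus K_1$ be the entries of $K_1$ and $K_2$.

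Choose a simple path $Q$ in $H[K_1]$ from $K_0$ to $y_1$ with only its first vertex in $K_0$. That vertex also has an outgoing edge within $K_0$, so its outdegree is at least 2. Let $g$ be the last edge of $Q$ whose tail has outdegree at least 2, and let $z\in A$ be its head. If $z=y_1$, then $z$ has a second incoming edge, from outside $K_1$. Otherwise $z$ has outdegree 1 and is not linear. In both cases $g$ is a switch.

Put $M=(W\setminus K_1)\cup K_0\cup\{y_1\}$. The vertices of $Q$ after $g$ and before $y_1$ have outdegree 1 and lie outside $M$. Hence:

$(*)$ A path that uses $g$ and ends in $M$ visits $y_1$ after using $g$.

We claim that $M$ lies in one strongly connected component of $H-g$. By $(*)$, a simple path from $y_1$ to a vertex of $M$ avoids $g$. Conversely, take a path to $y_1$ from a vertex outside $K_1$ and cut it off when it first reaches $K_1$. It then ends in $y_1$ and avoids $g$. Applying this to a path within $H[K_2]$ shows in addition that $y_2$ reaches $y_1$ in $H[A]$.

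It remains to reach $y_1$ from $K_0$. Choose a path $R$ in $H[K_2]$ from $K_0$ to $y_2$ with only its first vertex in $K_0$. If $R$ visited $y_1$, then $y_1$ would reach $y_2$ in $H[A]$, which would give a cycle in $H[A]$. So $R$ avoids $y_1$, and by $(*)$ it avoids $g$. Since $H[K_0]$ is strongly connected and does not contain $g$, every vertex of $K_0$ reaches $y_2$, and thus $y_1$, in $H-g$. This proves the claim.

Every other component of $H-g$ lies within $W\setminus M\subseteq A$ and therefore contains no cycle. By Lemma 1, $g$ is redundant. □

**LEMMA 4.** *Let $\mu=|F|$. Then $H$ has at least $\mu/200$ linear vertices, at least $\mu/200$ redundant edges, or at least $\mu/200$ vertex-disjoint small cycles.*

PROOF. Suppose that the number $\lambda$ of linear vertices and the number $\rho$ of redundant edges are both below $\mu/200$. An edge that is not a switch is the only outgoing edge of its tail or the only incoming edge of its head, so there are at most $|W|+\lambda$ such edges. Summing degrees gives $2\mu\ge3|W|-\lambda$. The number of nonredundant switches is therefore at least

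$$\mu-|W|-\lambda-\rho\ \ge\ (\mu-4\lambda)/3-\rho\ >\ \mu/4 .$$

Lemma 1 assigns a pocket to each of them, and distinct switches cannot receive the same in-pocket or the same out-pocket. The statement to be proved is invariant under reversal of all edges, so we may assume that there are $N\ge\mu/8$ in-pockets.

By Lemma 2 the in-pockets form a forest under inclusion. Let $L$ be its number of leaves. At most $2L$ nodes have a number of children other than one. The remaining nodes, at least $N-2L$ in number, form at most $2L$ maximal paths. They therefore include at least $(N-4L)/2$ disjoint pairs $(K_2,K_1)$ in which $K_1$ is the only child of $K_2$ and itself has an only child $K_0$.

Call the sets $K_2\setminus K_0$ obtained in this way, as well as the leaves, *regions*. The regions are pairwise disjoint, and their number is at least

$$L+\max\{0,(N-4L)/2\}\ \ge\ N/4\ \ge\ \mu/32 .$$

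Fewer than $\mu/64$ regions have a degree sum above 128. Fewer than $\mu/100$ contain a linear vertex or the head of a redundant edge. More than $\mu/64-\mu/100>\mu/200$ regions remain. Each of them contains a cycle, by definition if it is a leaf and by Lemma 3 otherwise. The cycle is not a loop, because loops are redundant. Hence it is small. □

We need one result from the literature. Given a graph in which every vertex is reachable from the root, one can compute in linear time two spanning out-trees that share only those edges whose removal makes some vertex unreachable. Tarjan [12] gave an almost-linear algorithm for this, and the linear bound can be found in [4, Section 2.3]. For a multigraph we apply the result to the underlying simple graph and give the two trees different copies of each multiple edge.

PROOF OF THEOREM 3. For a graph $H$ as above, we compute three candidate steps in $O(\mu)$ time.

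*Deletion.* Compute two such out-trees $T_1,T_2$ and, symmetrically, two in-trees $U_1,U_2$. Each of the four graphs $T_i\cup U_j$ is strongly connected and spanning, and each redundant edge is missing from at least one of them. Keeping only the smallest of the four removes at least $\rho/4$ edges.

*Suppression.* Choose greedily at least $\lambda/3$ pairwise nonadjacent linear vertices. Each reduces the number of edges by one.

*Contraction.* Choose greedily a maximal family of vertex-disjoint small cycles. A small cycle has at most 64 vertices, all of degree at most 128, so the small cycles through a given vertex can be listed in constant time. A maximal family has at least $1/64$ as many cycles as a largest one, and each cycle removes at least two edges.

By Lemma 4, the best candidate reduces the number of edges by at least $\mu/6400$. Now begin by deleting all edges of $G$ outside one in-tree and one out-tree with a common root, which leaves at most $2n-2$ edges. Apply the best candidate repeatedly until one vertex remains, and then delete its loops. The sizes decrease geometrically, which gives all the stated bounds. □

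## 3. The Algorithm

Fix a sequence as in Theorem 3. We first give a procedure that computes a whole flow from scratch and analyze its load. We then show that only a small part of it has to be repeated for each operation.

The vertices and edges of $G_i$ are the *elements* of *level* $i$. Every element $a$ has a supply $p(a)\ge0$ and a demand $q(a)\ge0$. Every edge $e$ also has a *reserve* $r(e)$ with

$$0\le r(e)\le\min\{p(e),q(e)\}.\tag{1}$$

We call these numbers the *data* of the level. On level 0 we set $p(v)=b^+(v)$ and $q(v)=b^-(v)$ for vertices, and $p=q=r=0$ for edges. A *routing* on a level is a real function $x$ on its edges with $x(e)\ge-r(e)$ for every edge $e$ and

$$p(v)+\sum_{e\in \mathit{in}(v)}\bigl(x(e)+p(e)\bigr)=q(v)+\sum_{e\in \mathit{out}(v)}\bigl(x(e)+q(e)\bigr)\tag{2}$$

for every vertex $v$. Let $t(v)$ be the common value in (2). By (1), all parenthesized terms are nonnegative. An edge is *tight* if $x(e)=-r(e)$. On level 0, routings are exactly the flows, and $t(v)$ is the load of $v$.

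Informally, an edge stands for a chain that hands its supplies to its head, draws its demands from its tail, and carries $x(e)$ in addition. A negative value of $x(e)$ means that some demands of the chain are met from its own supplies. The reserve is the largest amount for which this is possible.

The procedure has an upward pass, which computes the data, and a downward pass, which computes routings. We describe both for one step, using primes for the higher level. Unless stated otherwise, data are copied upward and values of $x$ are copied downward.

*Deletion.* During the upward pass, each deleted edge $e$ is either *drained*, which means that $x(e)=-r(e)$, or left undrained, which means that $x(e)=0$. This is the only freedom in the procedure. We add $x(e)+p(e)$ to the supply $p'$ of its head and $x(e)+q(e)$ to the demand $q'$ of its tail.

*Suppression.* Let $e$ replace $e_1=(u,v)$, $v$, and $e_2=(v,w)$. Put $\alpha=q(v)+q(e_2)$ and $\beta=p(e_1)+p(v)$. Going up, set

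$$p'(e)=\beta+p(e_2),\qquad q'(e)=q(e_1)+\alpha,\qquad r'(e)=\min\{r(e_1)+\alpha,\ r(e_2)+\beta\}.$$

Going down, set $x(e_1)=x'(e)+\alpha$ and $x(e_2)=x'(e)+\beta$.

*Contraction.* Let a cycle $C$ become the vertex $z$. Going up, let $p'(z)$ and $q'(z)$ be the sums of $p$ and of $q$ over the vertices and edges of $C$. Going down, solve the equations (2) at the vertices of $C$ for the values of $x$ on $C$. The sum of these equations is equation (2) at $z$. They therefore have a solution, which is unique up to adding a constant on all edges of $C$. Take the least solution with $x\ge-r$ on $C$, so that some edge of $C$ is tight.

The upward rules preserve nonnegativity and (1). They also preserve the total supply and the total demand of a level, except that draining $e$ lowers both by $r(e)$. Thus on every level the two totals are equal and at most $\Delta$. In particular, the empty function is a routing on level $h$, and the downward pass starts from it.

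Each downward rule turns a routing into a routing. For deletions and contractions this holds by construction. In a suppression, $x'(e)\ge-r'(e)$ is equivalent to the two lower bounds on $x(e_1)$ and $x(e_2)$. Moreover,

$$x(e_1)+q(e_1)=x'(e)+q'(e),\qquad x(e_2)+p(e_2)=x'(e)+p'(e),$$

and both sides of (2) at $v$ equal $x'(e)+\alpha+\beta$. In all three cases, $t$ is unchanged at every vertex that is neither suppressed nor merged.

The procedure therefore always returns a flow. To bound its load, fix $\Lambda\ge\Delta$ and call an edge $e$ *safe* if at least one of the following holds:

$$x(e)+p(e)+q(e)\le\Lambda,\tag{A}$$

$$x(e)+r(e)+\max\{p(e),q(e)\}\le\Lambda.\tag{B}$$

A tight edge, and in particular a drained edge, satisfies (B).

**LEMMA 5.** *If every deleted edge is safe on the level from which it is deleted, the resulting flow has load at most $\Lambda$.*

PROOF. We show by downward induction that on each level all edges are safe and $t\le\Lambda$. This is clear for level $h$, and a deletion preserves it by hypothesis.

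Consider a suppression. If $e$ satisfies (A), we are done, because $x(e_1)+p(e_1)+q(e_1)$, $x(e_2)+p(e_2)+q(e_2)$, and $t(v)$ are all at most $x'(e)+p'(e)+q'(e)$. Suppose that $e$ satisfies (B) and that $r'(e)=r(e_1)+\alpha$. Then $x(e_1)+r(e_1)=x'(e)+r'(e)$, so $e_1$ satisfies (B). Furthermore,

$$t(v)\le x(e_2)+p(e_2)+q(e_2)+q(v)=x'(e)+\alpha+p'(e)\le x'(e)+r'(e)+p'(e)\le\Lambda .$$

This bounds $t(v)$ and shows that $e_2$ satisfies (A). The case $r'(e)=r(e_2)+\beta$ follows by exchanging $p$ with $q$ and $e_1$ with $e_2$.

Consider the contraction of a cycle $v_1,e_1,v_2,\dots,v_k,e_k,v_1$ to $z$, numbered so that $e_k$ is tight and hence safe. Let $w_j\ge0$ be the left side of (2) at $v_j$ without the term of the incoming cycle edge. Then

$$t'(z)=\sum_{j=1}^k\bigl(w_j+p(e_j)\bigr).$$

Since $x(e_k)\le0$, we have $t(v_1)\le p(e_k)+w_1$. For $j<k$, equation (2) gives $x(e_j)+q(e_j)\le t(v_j)$, and so $t(v_{j+1})\le t(v_j)+p(e_j)+w_{j+1}$. It follows that

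$$t(v_j)\le p(e_k)+\sum_{i\le j}w_i+\sum_{i<j}p(e_i)\le t'(z)\le\Lambda .$$

For $j<k$, the term $p(e_j)$ of $t'(z)$ is not used in this estimate. Hence $x(e_j)+p(e_j)+q(e_j)\le t(v_j)+p(e_j)\le\Lambda$, which is (A). □

Our data structures store only the outcome of the upward pass, namely the data of all levels and a mark on each drained edge. The downward pass is carried out on demand.

**LEMMA 6.** *From the stored information, the flow on any edge of $G$ can be computed in $O(\log n)$ time.*

PROOF. Call a set $S$ of edges of one level *local* if $|S|\le1$ or if all its members are incident on one vertex of degree at most 128, its *center*. We show that the values of $x$ on a local set $S$ can be computed in constant time from those of $x'$ on a local set $S'$ of the next level.

Suppose that $S$ contains an edge of a cycle that is contracted to $z$. Let $S'$ consist of all edges incident on $z$. This set is local because the cycle is small, and its values determine $x$ on the cycle in constant time. If $S$ has further members, its center lies on the cycle, so each of them belongs to the cycle or to $S'$.

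Otherwise let $S'$ consist of the edges into which the undeleted members of $S$ are copied or merged. If $|S|\le1$ or the center is suppressed, then $|S'|\le1$. If the center is merged, the new vertex serves as a center of $S'$. In the remaining case the center survives, and its degree does not grow. The values on $S$ follow from the downward rules and, for deleted edges, from the marks and reserves.

Starting from $S=\{e\}$, we find these sets from the bottom up and evaluate them from the top down. □

PROOF OF THEOREM 1. Define a tree $T^+$ on the elements of all levels. The parent of a deleted edge is its head on the next level. The parent of any other element below level $h$ is the element of the next level into which it is copied or merged. Define $T^-$ in the same way, with tails in place of heads.

Suppose that no edge is drained on level $i$ or above, and that the data of level $i$ change at a single element whose demand stays the same. By the upward rules, the data of level $i+1$ change only at its parent in $T^+$, whose demand also stays the same. The new data are found in constant time, a sum in a deletion step being corrected by the difference. Such a change can thus be *propagated* to the top in $O(\log n)$ time. The same holds for a change of demand, along $T^-$.

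Call the data obtained without any draining the *base data*. The base supply of an element is the sum of $b^+(v)$ over the vertices $v\in V$ in its subtree of $T^+$. Order $V$ by a depth-first traversal of $T^+$, so that these vertices form an interval, and keep the values $b^+(v)$ in this order in a balanced tree with subtree sums. In $O(\log n)$ time we can update a value or find the first vertex $v^+$ at which the prefix sum is at least $\Delta/2$. Every interval of weight greater than $\Delta/2$ contains $v^+$. Hence every element with base supply greater than $\Delta/2$ lies on the path from $v^+$ to the root of $T^+$. Define $v^-$ analogously for the demands and $T^-$.

Call the deleted edges on these two paths *suspects*. There are at most $2h$ of them. We examine them in order of increasing level and drain a suspect $e$ exactly if $r(e)>\varepsilon\Delta$. No other edge is drained. Draining affects only higher levels, so the data of a suspect are final when it is examined. Figure 1 shows the resulting operation.

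```
Algorithm TRANSFER(u, v, δ):

{ Phase 1: return to the base data }
undo, in reverse order, all changes logged in the last Phase 3;

{ Phase 2: update the base data }
update b(u), b(v), Δ, and the two balanced trees;
update p(u), q(u), p(v), q(v) on level 0 one at a time,
    propagating each change;

{ Phase 3: drain, logging all changes }
find v+, v−, and the suspects;
for each suspect e, in order of increasing level, do
    if r(e) > εΔ then
        mark e as drained;
        subtract r(e) from p'(head(e)) and propagate;
        subtract r(e) from q'(tail(e)) and propagate
    fi
od
```

**Fig. 1.** Changing the imports.

We check the hypothesis of Lemma 5 for $\Lambda=(1+\varepsilon)\Delta$. Draining never increases a supply or a demand. A deleted edge that is not a suspect therefore has $x(e)=0$ and $p(e),q(e)\le\Delta/2$, and it satisfies (A). An undrained suspect has $x(e)=0$ and $r(e)\le\varepsilon\Delta$, and it satisfies (B). So does a drained suspect. The load is thus at most $(1+\varepsilon)\Delta$.

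Phase 2 takes $O(\log n)$ time. When an edge is drained in Phase 3, no edge on a higher level has yet been drained, so the two propagations take $O(\log n)$ time. At most $2h$ edges are drained. If $\varepsilon>0$, their number is also at most $1/\varepsilon$, since each lowers the total supply by more than $\varepsilon\Delta$. Phase 1 obeys the same time bound as Phase 3. The preprocessing consists of Theorem 3, the construction of the trees and the base data, and one execution of Phase 3. It takes $O(m)$ time. Queries are answered by Lemma 6. □

PROOF OF THEOREM 2. Let $f_b$ be the flow obtained by draining *every* deleted edge. By Lemma 5 its load is at most $\Delta$.

An *augmenting cycle* on a level is a simple cycle of the underlying undirected multigraph, with a direction of traversal in which no tight edge is traversed backward. Its length is the total length of its forward edges minus that of its backward edges. From the top level down, we define positive integer lengths, independent of $b$, under which every augmenting cycle has positive length. On level $h$ there is nothing to do.

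For a deletion, keep the old lengths and give each deleted edge a length greater than their sum. Deleted edges are tight, so an augmenting cycle can use them only forward, and then its length is positive. Any other augmenting cycle is one of the higher level.

For a suppression, give each of $e_1$ and $e_2$ the old length of $e$, and double the lengths of the edges that are merely copied. A cycle through $v$ traverses $e_1$ and $e_2$ in the same sense, and $e$ is tight exactly if $e_1$ or $e_2$ is. Every augmenting cycle therefore corresponds to one of half its length on the higher level.

For a contraction, multiply the old lengths by $m+1$ and give the contracted edges length 1. An augmenting cycle that uses only contracted edges is one of the contracted cycles. It is traversed forward, because it has a tight edge. Any other augmenting cycle becomes a nonempty closed trail on the higher level, and this trail splits into augmenting cycles. Its length is thus at least $(m+1)-m>0$.

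Let $\ell$ be the lengths on level 0. If $f\ne f_b$ is a flow for $b$, the circulation $f-f_b$ is a positive combination of cycles that agree with its signs. These are augmenting cycles for $f_b$, so $f$ costs strictly more than $f_b$. If the edges with $f_b(e)>0$ contained an undirected cycle, both of its traversals would be augmenting. This is impossible, since their lengths sum to zero. Hence $f_b$ is a forest flow.

For (a), all data are integers. A unit transfer amounts to two changes on level 0, each altering one supply or one demand by $\pm1$. We process them separately, which is possible because the upward rules do not require equal totals. Call a change of the data of a level *elementary* if it is confined to one element and, for some $\sigma\in\{-1,1\}$, alters exactly one of $p$ and $q$ by $\sigma$ and alters $r$, if present, by $0$ or $\sigma$. We claim that an elementary change causes an elementary change on the next level.

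This is immediate if the element is copied or belongs to a contracted cycle. If it takes part in a suppression, exactly one of $p'(e)$ and $q'(e)$ changes by $\sigma$. Each of the two terms in the definition of $r'(e)$ changes by $0$ or $\sigma$, and by integrality so does their minimum.

Finally, let the element be a deleted edge $e$, and assume by symmetry that $p(e)$ changes. The edge contributes $p(e)-r(e)$ to the supply of its head and $q(e)-r(e)$ to the demand of its tail. If $r(e)$ stays the same, only the first contribution changes, by $\sigma$. Otherwise only the second changes, by $-\sigma$. This proves the claim. A unit transfer thus takes constant time per level, and (a) follows with Lemma 6.

For (b), the data of level 0 are computed from $b$ in constant depth. The upward and downward rules of each step need a constant number of layers of the permitted gates, with a number of wires linear in the size of the level. Theorem 3 now gives the bounds on depth, size, and construction time. □

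A small example shows the effect of draining. Take the cycle $u\to v\to w\to u$ with $b(u)=1$, $b(v)=-1$, and $b(w)=0$. Suppressing $v$ gives an edge $(u,w)$ with $(p,q,r)=(0,1,0)$. Suppressing $u$ then gives a loop at $w$ with $(p,q,r)=(1,1,1)$. If the loop is deleted undrained, the edges $(u,v)$, $(v,w)$, and $(w,u)$ receive 2, 1, and 1 units, which is the flow of Goldberg and Rao with root $w$. If it is drained, they receive 1, 0, and 0 units.
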